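# A Direct Proof of the Potential-based Mistake Bound for Online Multi-class Learning with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online multi-class learning in which the learner is told only whether its prediction was right. For this problem, Wang, Jin and Valizadegan (2010) bound the expected number of mistakes of an algorithm built on an arbitrary strongly convex potential. We give a short, self-contained proof of their main theorem, with the same constants and for all potentials and norms that it covers. The proof computes one derivative along a line segment and one average over two outcomes. It uses no regret bound, no duality between strong convexity and smoothness, no identity for Bregman distances, and no dual norm. The printed statement needs two small corrections, and we show that it is false without either of them.

## 1 Introduction

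In online multi-class learning with partial feedback, a learner labels a sequence of instances and receives one bit after each trial, which says whether the label was correct. The Banditron (Kakade et al., 2008) addresses this problem by exploring at random and applying an unbiased estimate of the Perceptron update. Wang et al. (2010) replace its Euclidean geometry by a general strongly convex potential. Their main result, Theorem 1 of that paper, is a mistake bound for the resulting family of algorithms.

Their proof moves between the potential and its conjugate, and it quotes the necessary convex analysis without proof. We show that this part of the argument can be replaced by a single inequality. Each classifier minimizes an explicit objective, and we differentiate that objective along the segment from the old classifier to the new one. The derivative has two terms. The assumption on the potential bounds the first, and the assumption on the instances bounds the second. What remains is an average over the two values of the feedback bit.

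Section 2 describes earlier work and what we take from it. Section 3 gives the setting, the proof, and its application to the exponential gradient algorithm. Section 4 compares the proof with earlier ones and justifies the two corrections. Section 5 concludes.

## 2 Related Work

Potential functions are a classical tool for analyzing additive and multiplicative updates (Grove et al., 2001; Cesa-Bianchi & Lugosi, 2006). The resulting regret bound has been proved through Bregman distances (Beck & Teboulle, 2003; Bansal & Gupta, 2017), through smoothness of the conjugate (Kakade et al., 2012), and by comparison with continuous time (Kwon & Mertikopoulos, 2014).

The closest approach to ours tracks the minimum of a regularized objective, as in dual averaging (Nesterov, 2009) and Follow-the-Regularized-Leader (McMahan, 2017; Orabona, 2019, Chapter 7). We borrow this viewpoint. Proposition 1 below is the standard one-step inequality of this literature, and integration along a segment is also a standard device.

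For partial feedback, the estimator is due to Kakade et al. (2008). So is the idea of bounding its second moment according to whether the greedy label is correct; see also Bubeck and Cesa-Bianchi (2012, Section 4.4). Proposition 2 follows that idea and its $L_s$ version in Wang et al. (2010). Later work obtains better rates with different algorithms (Beygelzimer et al., 2017; van der Hoeven, 2020). Our contribution is a more economical proof for the algorithm of Wang et al.

## 3 A Direct Analysis of Potential-based Learning with Partial Feedback

We fix the notation, prove the general bound, and then turn to the entropic potential.

### 3.1 Multi-class Learning with Partial Feedback

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ be examples in $\mathbb R^d\times\{1,\dots,K\}$, with $K\ge2$. In trial $t$ the learner sees $\mathbf x_t$, predicts $\widetilde y_t$, and observes the indicator $[\widetilde y_t=y_t]$. Its number of mistakes is $M=\sum_t[\widetilde y_t\ne y_t]$. It competes with a classifier $U=(\mathbf u_1,\dots,\mathbf u_K)\in\mathbb R^{d\times K}$, whose hinge loss is

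$$\ell_t(U)=\max\Big\{0,\;1+\max_{k\ne y_t}\mathbf x_t^\top(\mathbf u_k-\mathbf u_{y_t})\Big\}.$$

For $p,s\ge1$, matrices are measured in the norm

$$|W|_{p,s}=\max_{|\mathbf u|_p\le1,\ |\mathbf v|_s\le1}\mathbf u^\top W\mathbf v. \tag{1}$$

As in Wang et al., the function $\Phi^*:\mathbb R^{d\times K}\to\mathbb R$ is differentiable and satisfies, for some $\rho>0$ and all $V,W$,

$$\langle V-W,\nabla\Phi^*(V)-\nabla\Phi^*(W)\rangle\ge\rho\,|V-W|_{p,s}^2. \tag{2}$$

They call this property strict convexity with constant $\rho$. The complexity of $U$ is its Bregman distance from the initial classifier $0$:

$$D_{\Phi^*}(U)=\Phi^*(U)-\Phi^*(0)-\langle\nabla\Phi^*(0),U\rangle.$$

### 3.2 The Mistake Bound for a General Potential

Let $\mathbf 1_k$ denote the $k$th unit vector of $\mathbb R^K$.

**Algorithm 1** (Wang et al., 2010). Fix $\gamma\in(0,1/2)$ and $\eta>0$. Start from $W^0=0$ and $\theta^0=\nabla\Phi^*(0)$. For $t=1,\dots,T$:

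1. Choose $\widehat y_t\in\arg\max_k\mathbf x_t^\top\mathbf w_k^{t-1}$.
2. Draw the prediction $\widetilde y_t$ with probabilities $P_k=(1-\gamma)[k=\widehat y_t]+\gamma/K$.
3. Set $\delta_t=\mathbf 1_{\widehat y_t}-\mathbf 1_{\widetilde y_t}[\widetilde y_t=y_t]/P_{\widetilde y_t}$ and $\theta^t=\theta^{t-1}-\eta\,\mathbf x_t\delta_t^\top$.
4. Let $W^t$ be the minimizer of $F_t(V)=\Phi^*(V)-\langle\theta^t,V\rangle$.

Wang et al. write step 4 as $W^t=\nabla\Phi(\theta^t)$, where $\Phi$ is the conjugate of $\Phi^*$. This is the same matrix, namely the solution of $\nabla\Phi^*(W^t)=\theta^t$. Their listing of step 3 has the misprint $P_{\widehat y_t}$ in the denominator. We use $P_{\widetilde y_t}$, as does the proof of their Proposition 3.

We track the gap

$$G_t=F_t(U)-F_t(W^t).$$

By definition, $G_0=D_{\Phi^*}(U)$ and $G_T\ge0$. In the two propositions we fix a trial $t$ with $|\mathbf x_t|_p\le1$, write $W=W^{t-1}$, and drop the index from $\mathbf x_t,y_t,\widehat y_t,\delta_t$.

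**Proposition 1.** *For every outcome of the trial,*

$$G_t-G_{t-1}\le\eta\,\mathbf x^\top(U-W)\delta+\frac{\eta^2}{2\rho}|\delta|_s^2 .$$

*Proof.* Write $W^t=W+RH$ with $R\ge0$ and $|H|_{p,s}=1$. Since $\theta^t=\nabla\Phi^*(W)-\eta\,\mathbf x\delta^\top$, (2) and (1) give, for $r>0$,

$$\frac{d}{dr}F_t(W+rH)=\langle\nabla\Phi^*(W+rH)-\nabla\Phi^*(W),H\rangle+\eta\,\mathbf x^\top H\delta\;\ge\;\rho r-\eta|\delta|_s. \tag{3}$$

The negative part of the right side is a triangle of area $\eta^2|\delta|_s^2/(2\rho)$, so $F_t(W)-F_t(W^t)$ is at most this area. Now add $F_t(U)-F_t(W)=G_{t-1}+\eta\,\mathbf x^\top(U-W)\delta$. □

Let $\mathrm E_t$ be the expectation over $\widetilde y_t$ given the earlier trials, and put

$$m_t=[\widehat y_t\ne y_t],\qquad B=1-\gamma+\frac\gamma K\Big(1+\Big(\frac K\gamma\Big)^s\Big)^{2/s}.$$

For $s=\infty$, $B$ is understood as the limit.

**Proposition 2.** *We have*

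$$\mathrm E_t\big[\mathbf x^\top(U-W)\delta\big]\le\ell_t(U)-m_t,\qquad \mathrm E_t|\delta|_s^2\le Bm_t+\frac\gamma{1-\gamma}.$$

*Proof.* Let $q=P_y$. The vector $\delta$ equals $\mathbf 1_{\widehat y}-\mathbf 1_y/q$ with probability $q$, and $\mathbf 1_{\widehat y}$ otherwise. Hence

$$\mathrm E_t\,\delta=\mathbf 1_{\widehat y}-\mathbf 1_y,\qquad \mathrm E_t|\delta|_s^2=1-q+q\,|\mathbf 1_{\widehat y}-\mathbf 1_y/q|_s^2 .$$

If $\widehat y=y$, then $q\ge1-\gamma$. The mean is zero, and the second moment is $(1-q)/q\le\gamma/(1-\gamma)$.

If $\widehat y\ne y$, then $\mathbf x^\top(\mathbf u_{\widehat y}-\mathbf u_y)\le\ell_t(U)-1$, and $\mathbf x^\top(\mathbf w_{\widehat y}-\mathbf w_y)\ge0$ by step 1. This gives the first claim. Here $q=\gamma/K$, so the second moment is $B+\gamma-q\le B+\gamma/(1-\gamma)$. □

**Theorem 1** (Wang et al., 2010, Theorem 1). *Suppose that (2) holds, that $|\mathbf x_t|_p\le1$ for all $t$, and that $\kappa=1-\eta B/(2\rho)$ is positive. Then, for every $U\in\mathbb R^{d\times K}$, Algorithm 1 satisfies*

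$$\mathrm E[M]\le\frac{D_{\Phi^*}(U)}{\eta\kappa}+\frac1\kappa\sum_{t=1}^T\ell_t(U)+\frac{\eta\gamma T}{2\rho\kappa(1-\gamma)}+\gamma T. \tag{4}$$

*Proof.* The two propositions give

$$\kappa\,m_t\le\frac{G_{t-1}-\mathrm E_t[G_t]}{\eta}+\ell_t(U)+\frac{\eta\gamma}{2\rho(1-\gamma)}.$$

Take expectations, sum over $t$, and divide by $\kappa$. Since $G_0=D_{\Phi^*}(U)$ and $G_T\ge0$, the first three terms of (4) bound $\sum_t\mathrm E[m_t]$. A mistake requires $m_t=1$ or $\widetilde y_t\ne\widehat y_t$, and the latter has probability at most $\gamma$. □

The Banditron is the case $\Phi^*(W)=\frac12|W|_F^2$. It satisfies (2) with $p=s=2$ and $\rho=1$, because $|W|_{2,2}\le|W|_F$.

### 3.3 The Exponential Gradient Algorithm

Wang et al. also consider $\Phi^*(W)=\sum_{i,k}W_{i,k}(\ln W_{i,k}-1)$ on the set $S$ of matrices whose columns are probability vectors. Now $\theta^0$ has equal entries, and each column of $W^t$ is the softmax of the corresponding column of $\theta^t$. Thus $W^t$ has positive entries and minimizes $F_t$ over $S$.

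**Corollary 1.** *Let $|\mathbf x_t|_\infty\le1$ for all $t$, let $U\in S$, and define $\kappa$ with $\rho=1$ and $s=2$. If $\kappa>0$, this algorithm satisfies (4) with $K\ln d$ in place of $D_{\Phi^*}(U)$.*

*Proof.* In Proposition 1 we may assume $R>0$, so each column $\mathbf h_k$ of $H$ sums to zero. Each column of $\nabla\Phi^*(W)-\theta^{t-1}$ is constant, so the equality in (3) still holds for $0<r\le R$. At every point $V$ of the segment, two applications of the Cauchy–Schwarz inequality give

$$\langle H,\nabla^2\Phi^*(V)H\rangle=\sum_{i,k}\frac{H_{i,k}^2}{V_{i,k}}\ge\sum_k|\mathbf h_k|_1^2\ge|H|_{\infty,2}^2=1.$$

This yields the inequality in (3) with $\rho=1$. The rest of the proof is unchanged, and $G_0=\sum_{i,k}U_{i,k}\ln(d\,U_{i,k})\le K\ln d$. □

Theorems 2 and 3 of Wang et al. print $K\ln K$ for the complexity term. Under $|\mathbf x_t|_\infty\le1$, the hypothesis of their Theorem 3, the dependence on $d$ cannot be removed.

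To see this, take $K=2$, index $d=2^T$ coordinates by $\sigma\in\{\pm1\}^T$, and set $x_{t,\sigma}=\sigma_t$. Every label sequence has a classifier in $S$ with zero loss, whose columns are the point masses at some $\sigma$ and at $-\sigma$. Yet on uniformly random labels every learner makes $T/2$ mistakes on average. For small fixed $\gamma$ and $\eta$ and large $T$, this exceeds the bound printed in their Theorem 3.

## 4 Discussion

### 4.1 Comparison with earlier proofs

Besides the original proof, Theorem 1 can be obtained by combining a standard regret analysis with the moment calculation. The table lists what each route uses to get from (1) and (2) to Proposition 1, or to its sum over trials.

| Route | Intermediate results |
|---|---|
| Wang et al. (2010) | Three-point identity; equality of primal and dual Bregman distances; smoothness of the conjugate; dual norm of the update |
| Conjugate potential (Kakade et al., 2012) | Duality of strong convexity and smoothness; Fenchel–Young inequality; dual norm of the update |
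| Mirror descent (Beck & Teboulle, 2003; Bansal & Gupta, 2017) | Quadratic lower bound derived from (2); three-point identity; Young's inequality; dual norm of the update |
| Regularized leader (McMahan, 2017; Orabona, 2019) | Quadratic lower bound derived from (2); stability lemma; regret decomposition; dual norm of the update |
| This paper | Inequality (3), integrated once |

The saving comes from using the hypotheses in the form in which they are given. Condition (2) is already a bound on a directional derivative, and definition (1) is already a bound on $\mathbf x^\top H\delta$. The other routes first translate them into statements about function values and dual norms, and then recombine the results. We add the two bounds first and integrate afterwards. The saving is largest against the original proof and smallest against the regularized-leader route, whose steps (3) merges into one.

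Avoiding dual norms also removes an incorrect step. Wang et al. state that the dual of $|\cdot|_{p,s}$ is obtained by conjugating both exponents. But $|\cdot|_{2,2}$ is the spectral norm, whose dual is the trace norm.

### 4.2 Necessity of the two corrections

**The sign of $\kappa$.** The original statement leaves $\kappa>0$ implicit. If $-1<\kappa<0$ and $U=0$, the right side of (4) is less than $-T+\gamma T<0$, so the bound fails.

**The denominator in step 3.** With the misprint $P_{\widehat y_t}$, the bound also fails. Take $K=2$, $d=1$, $p=s=2$, $\gamma=0.1$, and $\mathbf x_t=1$, $y_t=1$ for all $t$. Break ties toward class 2. Let $\Phi^*$ be the conjugate of the positive definite form

$$\Phi(\theta)=\tfrac12\big(5\theta_1^2+6\theta_1\theta_2+2\theta_2^2\big).$$

Then (2) holds for some $\rho>0$. Choose $\eta$ so that $\kappa=1/2$. The classifier $U=(1,0)$ has zero loss and $B\ge20$, so (4) would give $\mathrm E[M]\le0.11\,T+O(1)$.

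Now let $z=(w_1-w_2)/\eta=(2\theta_1+\theta_2)/\eta$. While $z\le0$, it decreases by $1$ with probability $0.95$, and otherwise increases by $2/0.95-1<2$. In this range $2^z$ is therefore a supermartingale. With probability $0.95$ the first trial gives $z=-1$. By the maximal inequality, $z$ then stays negative forever with probability at least $1/2$. Each trial with $z\le0$ is a mistake with probability $0.95$, so $\mathrm E[M]\ge0.45\,T$.

## 5 Conclusion

The mistake bound of Wang et al. (2010) follows, with its original constants, from the slope estimate (3) and an average over the feedback bit. The same argument covers the exponential gradient algorithm, for which it gives the complexity term $K\ln d$.
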